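# The Exact Threshold for Sustained Beam Tracking in Noisy Millimeter-Wave MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much training a millimeter-wave link needs to keep track of its beams indefinitely. The angles of arrival and departure follow random walks with step deviations $\sigma_1$ and $\sigma_2$, and the pilots suffer Rayleigh fading and noise. We define a search capacity $\kappa$ as a relative entropy rate. For codebook beams, at every SNR and every pilot budget, a positive long-run success probability is achievable if $\kappa>\frac{27\pi}{4}v$, where $v=\sigma_1\sigma_2$. If $\kappa<\frac{27\pi}{4}v$, the success probability of every policy decays polynomially with the frame length. Under high mobility we evaluate the threshold in closed form: at per-pilot SNR $r$, the number of pilots needed per block is asymptotically $\frac{27\pi}{4}v\min_{\lambda\in\mathbb N}\lambda v^{1/(\lambda r)}$. Codebook beams therefore need training energy of order $v\ln v$, however they are allocated. With general beams, the necessary and sufficient energy is of order $v$.

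## I. Introduction

Millimeter-wave links rely on narrow beams, which must follow the angle of arrival (AoA) and the angle of departure (AoD) as the user moves. Only a few pilots are available in each block, so they are aimed near the previous estimate. One wrong estimate can then misdirect all later pilots.

Zhang *et al.* [1] model the two angles as Markov chains and optimize how often each codebook beam pair is repeated. Their criterion is the one-step average successful tracking probability (ASTP), given a correct previous estimate. They observe that errors propagate through the frame and propose a heuristic remedy. This leaves a basic question open: with how many pilots, and at what SNR, can *any* policy stop the propagation?

Existing work does not answer it. The policies of [2] and [3] act on the posterior distribution of the angles, without a matching limit on the long-run budget. The pilot count in [4] comes from counting equations, and the bounds in [5] concern a stable Gauss–Markov target. The closest mechanism appears in the work of Martinsson and Uitto [6]. They show that a noiseless planar search under diffusive uncertainty has a phase transition, and they bound its location. Noisy tracking of a random walk is studied in [7] and [8] through directed polymers. There every site is observed at every step, and [8] predicts that Bayesian tracking in the plane always succeeds. We know of no exact threshold for a tracker that has a limited budget and suffers both misses and false alarms.

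Our contributions are as follows.

1) For the codebook model of [1] on a large grid, we find the exact tracking threshold at every SNR (Theorem 1). The main step converts a relative entropy rate, without loss, into detections with rare false alarms.

2) We evaluate the threshold under high mobility, uniformly in the SNR (Theorem 2). This also gives the number of repetitions that attains it.

3) We show that wide beams reduce the required energy by a factor of order $\ln v$, and that no larger gain is possible (Theorem 3).

Several tools are borrowed. The likelihood field is the polymer partition function of [7], [8]. The converse uses a change of measure of Donsker–Varadhan type. Our search profile follows the principle that an optimal potential of given mass sits where the ground state is largest [9]. Backtracking against noisy answers is a classical device [10].

Section II describes the model. Section III treats codebook beams, Section IV treats general beams, and Section V concludes.

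**Notations:** $x_+=\max(x,0)$ and $c_*=27\pi/4$. The constants $c,C>0$ may change from line to line. A quantity is $o_P(N)$ if its ratio to $N$ tends to zero in probability. Fourier integrals are averages over $k\in[-\pi,\pi]^2$.

## II. System Model

### A. Angle Dynamics

Let $X_t\in\mathbb Z^2$ be the pair of AoA and AoD indices of a single path in block $t$, with $X_0=0$. We call a point of $\mathbb Z^2$ a *cell*. As in [1], the steps are independent with law
$$p(z)\propto\beta^{|z_1|}\tilde\beta^{|z_2|},\qquad 0<\beta,\tilde\beta<1 .$$
The step variances are $\sigma_1^2=2\beta/(1-\beta)^2$ and $\sigma_2^2=2\tilde\beta/(1-\tilde\beta)^2$. Put $v=\sigma_1\sigma_2$. We write $p_n$ for the $n$-step law and $P$ for convolution with $p$. The Fourier transform of $p$ is
$$\hat p(k)=\prod_{i=1}^2\big(1+\sigma_i^2(1-\cos k_i)\big)^{-1}.$$
The grid $\mathbb Z^2$ is the large-array limit of the DFT grid of [1], with the SNR after beamforming held fixed.

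### B. Training Protocol

Each block contains $M$ pilots. Expanding the beams in the DFT bases, the $m$-th sample is
$$y_{t,m}=\sqrt r\,\alpha_t\,\mathbf w_{t,m}(X_{t,1})^*\,\mathbf f_{t,m}(X_{t,2})+n_{t,m}.$$
The beams have unit norm, and all $\alpha_t$ and $n_{t,m}$ are independent $\mathcal{CN}(0,1)$. The parameters $M$ and $r$ are $M_{\rm B}$ and $r_0$ in [1].

*Codebook beams* are coordinate vectors, so each pilot probes one cell, and repetitions are allowed. *General beams* are unrestricted. Let $\mathbf s_t(z)\in\mathbb C^M$ be the noiseless sample vector when $X_t=z$ and $\alpha_t=1$, and let $e_t(z)=\|\mathbf s_t(z)\|^2$. Then $\sum_z e_t(z)=\mathcal E$, where $\mathcal E=Mr$ is the training energy.

A *policy* chooses the beams of each block from all earlier samples, possibly at random, and outputs an estimate $\hat X_t$ after block $t$. Its ASTP over $T$ blocks is
$$\Gamma_T=\frac1T\sum_{t=1}^T\Pr(\hat X_t=X_t).$$
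The link is *trackable* if some policy has $\liminf_T\Gamma_T>0$.

### C. Search Capacity

Let $\mathbb P_0$ be the law of the experiment when the path is absent, so that all samples are noise. The likelihood ratio of block $t$ for a path in cell $z$ is
$$\Lambda_t(z)=\frac1{1+e}\exp\frac{|\mathbf s_t(z)^{\rm H}\mathbf y_t|^2}{1+e},\qquad e=e_t(z).$$
Conditionally on the past,
$$\mathbb E_0\Lambda=1,\qquad \ln\Lambda\ge-e,\qquad \mathbb E_0[-\ln\Lambda]=\ln(1+e)-\frac e{1+e}\le\frac e4.\tag{1}$$
With the samples held fixed, average over the path:
$$L_{(s,t]}(x,y)=\mathbb E\Big[\prod_{s<i\le t}\Lambda_i(X_i)\,\Big|\,X_s=x,\ X_t=y\Big].$$
For a given class of beams, define
$$\mathcal K_N=\sup_{\text{policies}}\ \sum_{x,y}p_N(y-x)\,\mathbb E_0\big[-\ln L_{(0,N]}(x,y)\big].$$
Each expectation is a relative entropy and is therefore nonnegative. Conditioning on an intermediate position and applying Jensen's inequality gives $\mathcal K_{N+N'}\le\mathcal K_N+\mathcal K_{N'}$. The *search capacity*
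$$\kappa=\lim_N\mathcal K_N/N=\inf_N\mathcal K_N/N$$
thus exists, and (1) gives $\kappa\le\mathcal K_1\le\mathcal E/4$.

## III. Codebook Beams

### A. The Tracking Threshold

**Theorem 1.** *Fix any $M$, $r$, $\beta$ and $\tilde\beta$.*

*(a) For either class of beams, if $\kappa<c_*v$, then uniformly over all policies*
$$\Gamma_T\le T^{-(c_*-\kappa/v)/(11\pi)+o(1)}.$$

*(b) For codebook beams, if $\kappa>c_*v$, then the link is trackable.*

*Proof:* For (a), refer to Appendix A. Part (b) follows from Lemmas 3 and 4 below with any $\rho\in(c_*,\kappa/v)$. ∎

### B. The Search Profile

Both parts of the theorem rest on one function. For $y\in\mathbb R^2$, write $s=|y|^2/2$. Given a positive function $F$, define
$$h(a,x)=aF\Big(\frac{|x|^2}{2a}\Big),\qquad \varphi(y)=\Big(\frac{sF''+(1-s)F'+F}{F}\Big)_+ .$$
Differentiation gives
$$(\partial_a+\tfrac12\Delta)h\le\varphi(x/\sqrt a)\,h/a.\tag{2}$$
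Let $\Phi(y)=\ln F(s)$, let $\mu(y)$ be the probability density proportional to $F(s)^2e^{-s}$, and let $I=\frac12\int|\nabla\Phi|^2\mu$.

**Lemma 1.** *There are smooth, convex, increasing functions $F\ge1$ on $[0,\infty)$, proportional to $s-1$ for $s\ge4$, for which $(\int\varphi,\ \|\mu\|_\infty,\ I)$ is arbitrarily close to $\big(c_*,\ \frac1{11\pi},\ \frac{17}{44}\big)$.*

*Proof:* Consider the $C^1$ function $F_0$ equal to $e^{s/2}$ for $s\le3$ and to $e^{3/2}(s-1)/2$ for $s\ge3$. It has $\varphi=(\frac32-\frac s4)1_{s<3}$. Since $dy=2\pi\,ds$, we get $\int\varphi=27\pi/4$.

The function $F_0^2e^{-s}$ equals 1 on $[0,3]$ and decreases afterwards. Its integral in $s$ is $11/2$, so $\|\mu\|_\infty=1/(11\pi)$. Also
$$I=\frac2{11}\int_0^\infty sF_0'^2e^{-s}\,ds=\frac2{11}\Big(\frac98+1\Big)=\frac{17}{44}.$$
Now convolve $F_0$ with a narrow, even, smooth probability kernel. The three quantities converge by dominated convergence. ∎

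For such an $F$, the function $\varphi$ is Lipschitz with compact support, and $h\asymp a+|x|^2$. The derivatives $\partial_ah$ and $\nabla^2h$ are bounded, as are the first three derivatives of $\Phi$.

### C. From Relative Entropy to Detection

Evidence about a moving path may be too weak or too scattered to act on. The next lemma shows that the whole capacity can be carried by rare, decisive events. For an $n$-block policy, put
$$Z_n=\sum_{x,y}p_n(y-x)\big(L_{(0,n]}(x,y)-1\big).$$
By (1), $\mathbb E_0Z_n=0$ and $Z_n\ge-\mathcal En$.

**Lemma 2.** *For codebook beams there are $n$-block policies, along a sequence $n\to\infty$, such that for every fixed $B\ge0$,*
$$\mathbb E_0(Z_n-Bn)_+\ge\kappa n-o(n).$$

*Proof:* Refer to Appendix B. ∎

A *scan* of length $N$ is an $N$-block policy that ends by raising or not raising a flag. Its *normalized coordinates* are obtained by dividing coordinate $i$ by $\sigma_i\sqrt N$. We call it a $(\rho,b,p_{\rm F})$-*scan* if there is a function $g\ge0$ with two properties. First, a path starting at $o$ raises the flag with probability between $g(o)$ and $g(o)+p_{\rm F}$. Second, in normalized coordinates,
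$$\sum_og(o)\ge\rho Nv,\qquad \sum_og(o)(1+|o|)\le bNv.$$

**Lemma 3.** *For codebook beams and each $\rho<\kappa/v$, there is $b$ such that, for every $p_{\rm F}>0$, there are $(\rho,b,p_{\rm F})$-scans of arbitrarily large length.*

*Proof:* Refer to Appendix C. ∎

### D. A Backtracking Tracker

The tracker performs one translated scan per *round* and works in normalized coordinates. It keeps a stack of *anchors*, each with a position, an age and a budget. Its parameters are integers $t_0$ and $A$.

**Algorithm 1.** Start with one anchor, the root, near $X_0$, with age $t_0+1$ and budget $A$. Repeat the following steps while the stack is nonempty.

1. Let $a$ be the age of the top anchor. Draw a lattice vector $z$ with probability proportional to $\varphi(z/\sqrt a)$.
2. Run the scan centered at the top anchor plus $z$. With probability $1/2$, reflect it through its center.
3. Decrease the top budget by one and increase all ages by one.
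4. If the flag is raised, push an anchor at the scan center, with age $t_0+1$ and budget $A$.
5. While the top budget is zero, remove the top anchor.

**Lemma 4.** *For every $\rho>c_*$ and $b$ there is $p_{\rm F}>0$, depending only on $\rho$ and $b$, with the following property. If a $(\rho,b,p_{\rm F})$-scan of length $N$ exists and $N\sigma_1^2,N\sigma_2^2\ge1$, then the link is trackable.*

*Proof:* Refer to Appendix D. ∎

### E. Closed-Form Threshold

Let $M_{\rm c}$ be the least $M$ for which the link is trackable with codebook beams.

**Theorem 2.** *As $v\to\infty$ with $\sigma_1,\sigma_2\ge1$, uniformly in $r>0$,*
$$M_{\rm c}=(1+o(1))\,\frac{27\pi}4\,v\,\min_{\lambda\in\{1,2,\dots\}}\lambda\,v^{1/(\lambda r)}.$$
*This value is attained by repeating every probed beam pair $\lambda$ times, where $\lambda$ is the minimizer.*

*Proof:* Refer to Appendix E. ∎

**Remark 1:** The choice $\lambda=1$ is a minimizer exactly when $r\ge\log_4v$. Thus the repetition proposed in [1] lowers the leading-order budget only below this SNR. Moreover, $\lambda r\,v^{1/(\lambda r)}\ge e\ln v$, so
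$$M_{\rm c}\,r\ge(1-o(1))\,\frac{27\pi e}4\,v\ln v,\tag{3}$$
with asymptotic equality when $r=o(\ln v)$.

## IV. Extension to General Beams

The logarithm in (3) is the price of suppressing false alarms in about $v$ separate tests per block. One wide beam avoids it.

**Theorem 3.** *There is an absolute constant $C$ such that, for general beams, $\sigma_1,\sigma_2\ge1$ and any $M\ge1$, the link is trackable if $\mathcal E\ge Cv$ and is not trackable if $\mathcal E<27\pi v$.*

*Proof:* The second claim follows from Theorem 1(a) and $\kappa\le\mathcal E/4$.

For the first, let $S$ be the centered rectangle with sides $2\lceil3\sigma_i\rceil+1$, so that $36v\le|S|\le81v$. Use in all $M$ pilots the beam pair that is constant on $S$ and zero outside. The statistic $|\sum_my_m|^2/M$ is exponential, with mean $1+\mathcal E/|S|$ if the path is in $S$ and mean 1 otherwise. Raise the flag when it exceeds $\ln(1/p_{\rm F})$.

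If $\mathcal E/v$ is large enough in terms of $p_{\rm F}$, the detection probability is at least $2/3$. Taking $g(o)=\Pr_o(\text{flag},\,X_1\in S)$ gives a $(24,b,p_{\rm F})$-scan of length one, with $b$ absolute. Since $24>c_*$, Lemma 4 applies. ∎

## V. Conclusions

Error propagation in codebook beam tracking can be stopped when the search capacity exceeds $\frac{27\pi}4\sigma_1\sigma_2$, and cannot be stopped when it is smaller. Under high mobility, this costs energy of order $v\ln v$ with codebook beams and of order $v$ with general beams. We have not decided the case of equality, the exact constant for general beams, or the best long-run ASTP above the threshold.

## Appendix A: Proof of Theorem 1(a)

Fix $\theta$ with
$$\frac{17}{44}+\frac\kappa{11\pi v}<\theta<1 .$$
The left side equals $1-(c_*-\kappa/v)/(11\pi)$. Choose $N$ and $F$ so that $I+\|\mu\|_\infty\mathcal K_N/(Nv)<\theta$.

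Consider the skeleton $X_N,X_{2N},\dots$ in normalized coordinates. Its step law $q$ is symmetric, has identity covariance and exponential tails, and has full support on a lattice of cell area $1/(Nv)$. Let $\mathcal A$ be the event that at most $\ln^2n$ of the first $n$ skeleton points are estimated correctly. We show that, for large $n$ and every policy,
$$\Pr(\mathcal A)\ge n^{-\theta}.\tag{4}$$

*1) A tilted walk.* Label these points $S_j$, $j_0\le j<j_0+n$. Below, $\varepsilon$ denotes quantities that tend to zero as $j_0\to\infty$, uniformly in $n$. Put
$$b_j(x)=j^{-1/2}\nabla\Phi(x/\sqrt j),\qquad m_j(x)=\frac{\mu(x/\sqrt j)}{jNv}.$$
Define a law $Q$ under which $S_{j_0}$ has distribution proportional to $m_{j_0}$ and the transitions are $Q_j(x,x+\xi)\propto q(\xi)e^{b_j(x)\cdot\xi}$.

Let $\mathcal G$ be the event that $|S_j|\le j^{0.55}$ and $|S_{j+1}-S_j|\le j^{1/4}$ throughout. The accumulated drift is $O(\sqrt j)$, so Chernoff bounds give $Q(\mathcal G)\ge1-\varepsilon$.

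Write $y=x/\sqrt j$ and suppose $|y|\le2j^{0.05}$. Taylor expansion gives
$$\ln\frac{m_j(x-\xi)Q_j(x-\xi,x)}{m_j(x)q(\xi)}=\frac{\xi\cdot(y-\nabla\Phi)}{\sqrt j}-\frac{|\xi|^2+|\nabla\Phi|^2}{2j}+O\Big(\frac{1+|\xi|^3}{j^{3/2}}\Big).$$
The left side is also at most $C(1+|y|)|\xi|/\sqrt j$, so we may exponentiate and average over $\xi$:
$$\frac{(m_jQ_j)(x)}{m_j(x)}=1+\frac{|y|^2/2-y\cdot\nabla\Phi-1}j+O(j^{-5/4}).$$
The ratio $m_{j+1}(x)/m_j(x)$ has the same expansion. The errors are summable and $\sum_xm_{j_0}(x)\to1$. By induction, the probability of reaching $S_j=x$ without an earlier violation of $\mathcal G$ is at most $(1+\varepsilon)m_j(x)$ for $|x|\le j^{0.55}$. Hence $Q'=Q(\cdot\mid\mathcal G)$ satisfies
$$Q'(S_j=x)\le(1+\varepsilon)m_j(x),\qquad Q'(S_j=x,\,S_{j+1}=x+\xi)\le(1+\varepsilon)\frac{\|\mu\|_\infty}{jNv}\,q(\xi).\tag{5}$$

*2) Relative entropy.* Under $Q$, the log-density of $Q$ with respect to the true skeleton law has three parts:

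- an initial term, which is bounded on $\mathcal G$;
- the sum $\sum_j\big(|b_j(S_j)|^2/2+O(j^{-2})\big)$;
- a martingale of variance $O(\ln n)$.

By (5), the relative entropy of $Q'$ is therefore at most $(I+\varepsilon+o(1))\ln n$.

Let $\tilde{\mathbb P}=Q'\otimes\mathbb P_0$, so that the skeleton and the samples are independent. Under the true law $\mathbb P$, given the skeleton, the samples have a density with respect to $\mathbb P_0$. It is the product of the factors $L$ over the $N$-block windows.

The first window contributes at most $\mathcal EN$ to $D(\tilde{\mathbb P}\|\mathbb P)$. By (5) and the nonnegativity of the terms in $\mathcal K_N$, the window starting at $S_j$ contributes at most $(1+\varepsilon)\|\mu\|_\infty\mathcal K_N/(jNv)$. For a suitable $j_0$ and some $\theta'<\theta$, we obtain $D(\tilde{\mathbb P}\|\mathbb P)\le\theta'\ln n$ for large $n$.

*3) Conclusion.* Under $\tilde{\mathbb P}$, the expected number of correct estimates is $O(\ln n)$ by (5). Thus $\tilde{\mathbb P}(\mathcal A)\to1$. Data processing gives
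$$\tilde{\mathbb P}(\mathcal A)\ln\frac1{\mathbb P(\mathcal A)}\le D(\tilde{\mathbb P}\|\mathbb P)+\ln2,$$
which proves (4).

The bound (4) also holds conditionally on the path and the samples up to any stopping time of the skeleton. With $k=\lfloor\ln^2n\rfloor+1$, the probability of at least $ik$ successes in $n$ steps is therefore at most $(1-n^{-\theta})^i$. The expected number of successes is at most $kn^\theta$. Applying this to each residue class of blocks modulo $N$ proves (a). ∎

## Appendix B: Proof of Lemma 2

Constants in this appendix may depend on $M,r,\beta,\tilde\beta$. For an $N$-block policy write
$$L=L_{(0,N]},\qquad \ell=\ln L,\qquad \psi(L)=L-1-\ln L,\qquad \langle G\rangle=\sum_{x,y}p_N(y-x)G(x,y).$$
With the samples fixed, let $H(x,y)=\sum_t\mathbb E[e_t(X_t)\mid X_0=x,X_N=y]$. Translation invariance gives $\sum_xH(x,x+d)=\mathcal EN$ for every $d$. By (1),
$$-\ell\le H,\qquad \mathbb E_0\psi(L)=-\mathbb E_0\ell\le\mathbb E_0H,\qquad \mathbb E_0\langle|\ell|\rangle\le2\mathcal EN.\tag{6}$$
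Call $(x,y)$ *near* if $|y-x|_\infty\le R\sqrt N$. The other pairs contribute at most $CN/R^2$ to $\mathbb E_0\langle\psi(L)\rangle$, so it suffices to treat near pairs for each fixed $R$. On them $p_N\asymp1/N$, by the local central limit theorem [11].

### 1) Moderate likelihood ratios are negligible

**Claim 1.** *If a sequence of policies has $\mathbb E_0\langle-\ell\rangle\ge\kappa N-o(N)$, then $\langle\psi(L)1_{L\le K}\rangle=o_P(N)$ for every fixed $K$.*

Fix $\delta\le1/4$ and $m=\lfloor\delta N\rfloor$. Let $\ell_1,\ell_2,\ell_3$ be the values of $\ln L$ on $(0,m]$, $(m,N-m]$ and $(N-m,N]$, evaluated along the path. Put $\Delta=\ell_1+\ell_2+\ell_3-\ell$. Let $\mathbf E$ denote summation over $X_0$ combined with expectation over the steps and, independently, over $\mathbb P_0$.

Given the samples and both endpoints, $e^\Delta$ has mean one. Hence
$$\mathbf E\,\psi(e^\Delta)=-\mathbf E\Delta\le2\mathcal K_m+\mathcal K_{N-2m}-\kappa N+o(N)=o(N).$$
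Fix a small $\eta>0$ and let $\chi(u)=\min\{(|u|-\eta)_+,\eta\}$. For $\epsilon<\eta/2$,
$$|\chi(\ell+\Delta)-\chi(\ell)|\le\eta1_{|\Delta|>\epsilon}+\epsilon1_{|\ell|>\eta/2}.$$
The first term integrates to $o(N)$, and the second to $O(\epsilon N/\eta)$ by (6). Let $\epsilon\to0$, and apply (6) to $\ell_1$ and $\ell_3$. This gives
$$\mathbf E|\chi(\ell)-\chi(\ell_2)|\le4\mathcal Em+o(N).\tag{7}$$

Put $G=\chi(\ell)$. Take two near pairs whose coordinates differ by at most $\sqrt m$. For large $N$, the laws of $(X_m,X_{N-m})$ under the two bridges have overlap at least $c$, where $c$ does not depend on $\delta$. Indeed, their Gaussian limits have covariance of order $m$ and means that differ by $O(\sqrt m)$. So $c$ times the difference of $G$ at the two pairs is at most the sum of the two bridge expectations of $|\chi(\ell)-\chi(\ell_2)|$.

Fix $R'\ge2R$ and use the coordinates $(x,y-x)$. A shift $w$ with $|w|_\infty\le R'\sqrt N$ is a composition of $O(\delta^{-1/2})$ such small shifts. Choose them monotone in each coordinate, so that a chain between near pairs stays near. By (7),
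$$\frac1N\,\mathbb E_0\sum_{\pi,\ \pi+w\text{ near}}|G(\pi+w)-G(\pi)|\le C_{R,R'}\,\delta^{-1/2}\big(\delta N+o(N)\big).$$
The left side does not depend on $\delta$. It is therefore $o(N)$, uniformly in $w$.

Let $\bar G(x,y)$ be the average of $G$ over the near pairs $(x',y')$ with $|x'-x|_\infty\le R'\sqrt N$. We have shown that $\mathbb E_0\langle|G-\bar G|1_{\rm near}\rangle=o(N)$. Also $\bar G\le C_R\langle G\rangle/(R'^2N)$. By (6), $\bar G\le\eta/2$ everywhere with probability at least $1-C_R/(\eta R'^2)$. Since $G=\eta$ wherever $|\ell|>2\eta$, and $R'$ is arbitrary,
$$\langle1_{|\ell|>2\eta}1_{\rm near}\rangle=o_P(N).\tag{8}$$

There are now three ranges of $\ell$.

- If $|\ell|\le2\eta$, then $\psi\le C\eta|\ell|$. This range contributes $O(\eta N)$ in mean.
- If $2\eta<\ell\le\ln K$, then $\psi\le K$, and (8) applies.
- If $\ell<-2\eta$, then $\psi\le H$. The first and last $m$ blocks contribute $2\mathcal Em$ to $\langle H\rangle$. The rest of $H$ is at most $C_{R,\delta}$ on near pairs, because $p_t\le C/t$, and (8) applies again.

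Letting $\eta,\delta\to0$ proves Claim 1.

### 2) Large likelihood ratios rarely carry much mass

Define the field $u_0\equiv1$, $u_t=\Lambda_t\cdot Pu_{t-1}$.

**Claim 2.** *For each $\epsilon>0$ there is $K$ such that, for all large $N$, every codebook policy, and $t$ uniform on $\{1,\dots,N\}$,*
$$\mathbb P_0\Big(\sum_zu_t(z)1_{u_t(z)>K}>\epsilon N\Big)\le\epsilon.$$

We first bound the smoothed field. Distinct cells use independent noise, so we may reveal the probed cells $(t_i,z_i)$ one at a time. Then
$$u_t-1=\sum_{t_i\le t}d_i\,p_{t-t_i}(\cdot-z_i),\qquad d_i=(Pu_{t_i-1})(z_i)\big(\Lambda_{t_i}(z_i)-1\big).$$
The $d_i$ are martingale differences with sum $Z_N$, and $\mathbb E_0|Z_N|\le2\mathcal EN$. For an integer $a\ge1$, put
$$\omega=\sqrt{1-\hat p^2},\qquad J_a=\int\frac{\hat p^a}\omega\le\frac C{\sqrt a},\qquad W_t(k)=\sum_{t_i\le t}d_i\,\hat p^{\,t-t_i}e^{\mathrm ik\cdot z_i}.$$
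Fourier inversion and Cauchy–Schwarz give $\|P^au_t-1\|_\infty^2\le J_a\int\hat p^a\omega|W_t|^2$.

Regard $(W_t)_{t\le N}$ as one vector, with squared norm $\sum_t\int\hat p^a\omega|W_t|^2$. It is the final value of a martingale whose $i$-th increment has norm at most $\sqrt{J_a}\,|d_i|$.

We use Burkholder's inequality [12]: if the increments of a Hilbert-space martingale $g$ are bounded in norm by those of a martingale $f$, and both start at zero, then $\Pr(\|g_n\|\ge x)\le2\,\mathbb E\|f_n\|/x$. It shows that
$$\sum_t\|P^au_t-1\|_\infty^2\le Cx^2/a$$
except with probability $4\mathcal EN/x$. For uniform $t$ and $K\ge4$, it follows that
$$\mathbb P_0\big(\|P^au_t\|_\infty>K/2\big)\le\frac{CN}x+\frac{Cx^2}{aNK^2}.\tag{9}$$
With $a=a_K=\lceil NK^{-5/4}\rceil$ and $x=NK^{1/4}$, this is at most $CK^{-1/4}$. With $a=1$, $K=N^{3/4}$ and $x=N^{9/8}$, it gives $\|u_t\|_\infty=o_P(N)$, because $u_t\le Pu_t/p(0)$.

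Next we show that level sets cannot be too fragmented. Let
$$D_t=\sum_z(\ln Pu_t-\ln u_t)(z)=\sum_{z,z'}p(z'-z)\,\psi\Big(\frac{u_t(z')}{Pu_t(z)}\Big).$$
Telescoping gives
$$\sum_{t\le N}D_t=\sum_z\ln Pu_N(z)-\sum_{t,z}\ln\Lambda_t(z)\le Z_N+\mathcal EN .$$
Thus $\mathbb E_0D_t\le\mathcal E$ for uniform $t$.

Let $w=\min\{(u_t/K-1)_+,1\}$. This is a bounded Lipschitz function of $\ln u_t$, uniformly in $K$, and $\psi(L)\ge c\min(1,\ln^2L)$. Summing the variances of $w$ under the laws $p(\cdot-z)$ gives $\|w\|_2^2-\|Pw\|_2^2\le CD_t$. Since $(1-\hat p^a)^2\le a(1-\hat p^2)$,
$$\|w-P^aw\|_2^2\le CaD_t.$$
If $\|P^au_t\|_\infty\le K/2$, then $P^aw\le1/2$, while $w=1$ on $\{u_t>2K\}$. In that case
$$\#\{u_t>2K\}\le CaD_t .$$

Apply this with $a=a_K$ at the levels $K=2^jK_0$ below $\|u_t\|_\infty$. By (9), except with probability $CK_0^{-1/4}$,
$$\sum_zu_t1_{u_t>2K_0}\le CD_t\sum_KKa_K\le CD_t\big(NK_0^{-1/4}+\|u_t\|_\infty\big).$$
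Taking $K_0$ large proves Claim 2.

### 3) Conclusion

Take an $N$-block policy whose value is at least $\mathcal K_N-1$, and stop it at a uniform time $n\in(N/2,N]$. By the argument for subadditivity, its first $n$ blocks have value at least
$$\mathcal K_N-1-\mathcal K_{N-n}=\kappa n-o(N),$$
uniformly in $n$. From now on $L$ and $\langle\cdot\rangle$ refer to these $n$ blocks. Claim 1 controls $\psi(L)$ where $L\le K$. Where $L>K$, we have $\psi(L)\le2(L-K/2)_+$.

Let $\tilde L$ be $L$ with the first $m=\lfloor\delta N\rfloor$ factors omitted. By (1), $\mathbb E_0\langle|L-\tilde L|\rangle\le2\mathcal Em$. Let $u$ be the field of Claim 2, started at time $m$ and read at time $n$. Then $\sum_xp_n(y-x)\tilde L(x,y)=u(y)$, and $\tilde L(x,y)\le C_{R,\delta}\,u(y)$ on near pairs. Hence
$$\big\langle(\tilde L-K/2)_+1_{\rm near}\big\rangle\le\sum_yu(y)\,1\{u(y)>K/(2C_{R,\delta})\}.$$
Claim 2 controls the right side, because $n-m$ is uniform on at least half of $\{1,\dots,N\}$.

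Choose $R$ large, then $\delta$ small, then $K$ large. We obtain $\langle\psi(L)\rangle=o_P(N)$. This then also holds along a deterministic choice of $n$.

Finally, $Z_n=\langle\ell\rangle+\langle\psi(L)\rangle$ and $\langle\ell\rangle\ge-\mathcal En$. Therefore
$$\mathbb E_0\min(Z_n,Bn)\le\mathbb E_0\langle\ell\rangle+\mathbb E_0\min\big(\langle\psi(L)\rangle,(B+\mathcal E)n\big)\le-\kappa n+o(n).$$
Since $\mathbb E_0Z_n=0$, the lemma follows. ∎

## Appendix C: Proof of Lemma 3

Use the policy of Lemma 2 and raise the flag when $Z_n>Bn$. Then $\mathbb P_0(\text{flag})\le\mathcal E/B$. A *hit* occurs when a pilot probes the cell that the path occupies. Without a hit, the likelihood ratio of the path equals one. Hence
$$\sum_x\Pr{}_x(\text{flag, hit})\ge\sum_x\big(\Pr{}_x(\text{flag})-\mathbb P_0(\text{flag})\big)=\mathbb E_0[Z_n1_{\rm flag}]\ge\kappa n-o(n).$$

The probes may lie far apart, so we fold them together. Tile $\mathbb Z^2$ by squares of side $D=\lceil b_0\sqrt n\rceil$, with a uniform offset. Translate each tile independently, so that its corner is uniform on $[0,D)^2$. Whenever the policy requests a cell, probe its image instead. The law of the samples under $\mathbb P_0$ is unchanged.

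Let $g(o)=\Pr_o(\text{flag, hit})$ for the folded policy. The flag probability lies between $g(o)$ and $g(o)+\mathcal E/B$.

For each tile, consider the event that the flag is raised, a hit occurs, and all hits come from that tile. These events are disjoint. Undo the translation of the tile, and keep only the paths that stay inside it. For such a path, the folded and original experiments agree unless a pilot from another tile lands on the path. Given the original experiment, this has probability at most $Mn/D^2\le M/b_0^2$.

For any fixed sequence of steps, the hit probabilities sum over starting points to at most $Mn$. The path crosses a tile boundary with probability at most the sum of its two coordinate ranges divided by $D$. The discarded paths therefore account for at most $Cn/b_0$. Thus
$$\sum_og(o)\ge(1-M/b_0^2)\big(\kappa n-o(n)-Cn/b_0\big),$$
which exceeds $\rho nv$ for a large fixed $b_0$ and all large $n$.

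All folded probes lie in $[0,2D)^2$. The same count of hits gives $\sum_og(o)(1+|o|)\le bnv$, with $b$ independent of $B$ and $n$. It remains to take $B=\mathcal E/p_{\rm F}$. ∎

## Appendix D: Proof of Lemma 4

Choose $F$ with $\Theta=\rho/\int\varphi>1$, and $\varepsilon>0$ with $(1-\varepsilon)\Theta>1$. Constants in this appendix depend only on $\rho$ and $b$.

The normalized lattice has spacings at most one. The displacement $\xi$ in one round is symmetric with identity covariance. Its coordinates have fourth moments $3+3/N+1/(N\sigma_i^2)\le7$. Because of the random reflection, we may take $g$ even.

*1) Genuine and spurious anchors.* These labels are used only in the analysis. Let $x^*$ be the position of the path relative to the top anchor at the start of a round. The offset $o$ of the path from the scan center has law $\varphi((x^*-o)/\sqrt a)/n_a$, where
$$n_a=Nva\Big(\int\varphi+O(a^{-1/2})\Big).$$
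Let $\mathcal B=\{|o|\le t_0^{1/4}\}$, and let $\varphi_{\min}$ be the least value of the numerator on $\mathcal B$.

By independent thinning, label some flags *genuine*, so that a genuine flag with offset $o$ has probability exactly $1_{\mathcal B}(o)g(o)\varphi_{\min}/n_a$. All other flags are *spurious*, and an anchor inherits the label of its flag. By the Lipschitz property of $\varphi$ and the moment bound on $g$, a spurious flag has conditional probability at most
$$p_{\rm s}=p_{\rm F}+Ct_0^{-5/4}.$$
Given a genuine flag, $(o,\xi)$ has a fixed symmetric law $\nu$, whatever the past. Its second moment satisfies $\mathbb E_\nu|\xi|^2\le2|\mathcal B|/\sum_{\mathcal B}g\le C\sqrt{t_0}$. Create the root by a fictitious genuine round: draw $(o,\xi)\sim\nu$ and place the root at $X_0-\xi-o$.

For a genuine anchor, let $R\le\infty$ be the number of further rounds until its removal. Let $\Xi$ be the displacement of the path from the start of its creating round to its removal. While it is on the stack, the algorithm never consults the anchors below it. Thus $(R,\Xi)$ has a fixed law, independent of the history before that round, and symmetric in $\Xi$.

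Introduce an independent horizon $\zeta$ with $\Pr(\zeta\ge n)=z^n$, where $0\le z<1$. A genuine anchor created by the horizon is also removed by the horizon with probability
$$q=q(z)=\mathbb E[z^R;\,R<\infty].$$

*2) A potential.* Let $V(a,x)=h(a,x)-\varepsilon a$, so that $V\ge(1-\varepsilon)h$. Evaluate it at the highest genuine anchor: $a$ is its age, and $x$ is the displacement of the path since the start of its creating round. The potential changes in three ways.

*Motion.* Taylor's formula and (2) give
$$\mathbb EV(a+1,x+\xi)-V(a,x)\le\varphi(x/\sqrt a)\,h/a-\varepsilon+Ct_0^{-1/2}.$$

*A genuine flag.* The value $V(a+1,x+\xi)$ is replaced by $V(t_0+1,\xi)$. Since $V$ is convex in $x$ and $\nu$ is symmetric, the mean change is at most $Ct_0-V(a,x)$.

*Removal of that new anchor.* The change is
$$V(a+1+R,x+\Xi)-V(t_0+1+R,\Xi)\le C(a+|x|^2)+x\cdot\nabla V(t_0+1+R,\Xi).$$
By symmetry, the last term has mean zero on the event of removal by the horizon. The expected cost is thus at most $CqV(a,x)$. We charge it to the round that created the anchor.

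Choose $q_0\in(0,\frac12]$ with $(1-Cq_0)(1-\varepsilon)\Theta\ge1$, and suppose that $q\le q_0$. Let $\gamma$ be the conditional probability of a genuine flag. If the top anchor is genuine, then $|x^*-x|\le t_0^{1/4}$, and so
$$\gamma\ge\big(\Theta\varphi(x/\sqrt a)-Ct_0^{-1/4}\big)/a.$$
The ratio $h/a$ is bounded on the support of $\varphi$. For large $t_0$, the total expected change charged to such a round is therefore at most $-\varepsilon/2+Ct_0\gamma$. If the top anchor is spurious, it is at most $C+Ct_0\gamma$.

*3) The root survives with positive probability.* Let $\tau$ be the number of rounds up to the horizon or the removal of the root, whichever comes first. Let $n_{\rm g}$ be the number of genuine anchors created, including the root. The expected number of rounds spent on spurious anchors is at most $Ap_{\rm s}\mathbb E\tau$. Since $V\ge0$,
$$0\le Ct_0\,\mathbb En_{\rm g}-(\varepsilon/2-CAp_{\rm s})\,\mathbb E\tau.$$
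If $CAp_{\rm s}\le\varepsilon/4$, this gives $\mathbb E\tau\le C_1t_0\,\mathbb En_{\rm g}$ for a constant $C_1$. Every removed anchor has used $A$ rounds of its own, so $Aq\,\mathbb En_{\rm g}\le\mathbb E\tau$. Hence $q\le C_1t_0/A$.

Take $A=\lceil2C_1t_0/q_0\rceil$. Then take $t_0$ large and $p_{\rm F}$ small, so that $CAp_{\rm s}\le\varepsilon/4$ and $Ap_{\rm s}\le1/4$. We have shown that $q(z)\le q_0$ implies $q(z)\le q_0/2$. The function $q$ is continuous and $q(0)=0$. So $q(z)\le q_0/2$ for all $z<1$, and the root is never removed with probability at least $1/2$.

On that event, the first $n$ rounds contain at least $n/A-1$ flags. The expected number of genuine flags in these rounds is thus at least $n/(4A)-1$. In the block before each round, output a uniform point of $\mathcal B$ translated to the coming scan center. A genuine flag implies that the path was in this set. Therefore
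$$\liminf_T\Gamma_T\ge\frac1{4AN|\mathcal B|}>0.\qquad∎$$

## Appendix E: Proof of Theorem 2

Put $\Omega(x)=\min_\lambda\lambda e^{x/\lambda}$ and $x_0=\ln v/r$. Comparing a minimizer $\lambda$ with $\lambda+1$ gives
$$x/\lambda\le(\lambda+1)\ln(1+1/\lambda)\le\ln4.\tag{10}$$
Hence changing $x$ by a factor $1+o(1)$ changes $\Omega(x)$ by a factor $1+o(1)$, uniformly in $x$. Also $\Omega(x)\le e(x+1)$. Fix $\varepsilon\in(0,1)$.

*1) Sufficiency.* Let $M=\lceil(1+\varepsilon)c_*v\,\Omega(x_0)\rceil$, and let $\lambda$ be the minimizer. Let $S$ consist of the $\lfloor M/\lambda\rfloor$ cells nearest to the origin in normalized coordinates. By (10), $|S|\asymp v$, so $S$ has bounded normalized radius.

Probe each cell of $S$ with $\lambda$ pilots. Raise the flag if $|\sum y|^2/\lambda>\ln(|S|/p_{\rm F})$ for some cell. The false-alarm probability is at most $p_{\rm F}$. A path in $S$ is flagged with probability at least
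$$\exp\Big(-\frac{\ln(|S|/p_{\rm F})}{1+\lambda r}\Big)\ge(1-o(1))\,e^{-x_0/\lambda},$$
because $\lambda r\ge\log_4v\to\infty$. For large $v$ this is a $((1+\varepsilon/2)c_*,b,p_{\rm F})$-scan of length one, with $b$ absolute. Lemma 4 applies.

*2) Necessity.* Let $M\le(1-\varepsilon)c_*v\,\Omega(x_0)$. Then $M\min(r,1)\le Cv\ln v$. Put $K=v/\ln^2v$ and write
$$\min(\Lambda_t(z),K)=1-d_t(z)+\eta_t(z).$$
Here $d_t\ge0$ is determined by the past. Given the past, the $\eta_t(z)$ are centered and independent over $z$.

For a cell with energy $e=\lambda r$, direct integration gives
$$d=\mathbb E_0(\Lambda-K)_+=\frac e{1+e}\big((1+e)K\big)^{-1/e}\le K^{-1/e}.$$
Also $\mathbb E_0\eta^2\le K\,\mathbb E_0|\Lambda-1|\le2K\min(e,1)$. Summing over cells,
$$\sum_zd_t(z)\le\frac M{\Omega(\ln K/r)}=:\bar d,\qquad \sum_z\mathbb E_0[\eta_t(z)^2\mid\text{past}]\le\frac{Cv^2}{\ln v}=:\chi^2.$$

Let $u'_t$ be the field of Appendix B built from the truncated factors, and let $U_t=\mathbb E_0\|Pu'_t\|_\infty^2$. Dropping the terms in $d$,
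$$0\le Pu'_t\le1+\sum_{s\le t}P^{t+1-s}\big(\eta_s\cdot Pu'_{s-1}\big).$$
Fourier inversion, Minkowski's inequality and the orthogonality of the $\eta_s(z)$ give
$$\sqrt{U_t}\le1+\chi J_1\max_{s<t}\sqrt{U_s},\qquad J_1=\int\frac{\hat p}{\sqrt{1-\hat p^2}}.$$
Use $\hat p\le\prod_i(1+2\sigma_i^2k_i^2/\pi^2)^{-1}$ and rescale $k_i$ by $\sigma_i$. The resulting integral converges on $\mathbb R^2$, so $J_1\le C/v$. Thus $\chi J_1\to0$, and $U=\sup_tU_t\le1+o(1)$ uniformly over policies.

Let $Z'_n=\sum_z(u'_n(z)-1)$, so that $Z'_n\le Z_n$. Then $-\mathbb E_0Z'_n\le n\bar d\sqrt U$. Moreover, $Z'_n$ is bounded above by a centered martingale of variance at most $n\chi^2U$. Consequently
$$\mathbb E_0(Z_n)_+\le\mathbb E_0(Z_n-Z'_n)+\mathbb E_0(Z'_n)_+\le n\bar d\sqrt U+\chi\sqrt{nU}.$$
Apply Lemma 2 with $B=0$, letting $n\to\infty$ at fixed $v$. This gives
$$\kappa\le\bar d\sqrt U\le(1+o(1))(1-\varepsilon)c_*v .$$
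For large $v$, Theorem 1(a) shows that the link is not trackable. ∎
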